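# The Greedy Bound 2 Is Optimal for Min-Max Min-Knapsack with Commonly Sorted Scenarios, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

In the min-max version of the 0-1 min-knapsack problem, a solution is charged its largest cost over a set of scenarios given in the input. We assume that one order sorts the items by cost per unit size in every scenario. The greedy heuristic analysed by Csirik, Frenk, Labbé and Zhang then keeps its worst-case bound of 2. We prove that no polynomial algorithm has a smaller constant bound unless P = NP.

For every fixed $\rho\in(1,2)$, their enumeration scheme reaches the bound $\rho$ with $n^{O(1+\log\Delta)}$ candidates, where $\Delta$ is the ratio of the largest size to the smallest. Under the randomized Gap-ETH, no algorithm reduces this exponent to $o(\log\Delta)$, even on unary data. The bound 2 is still attainable in polynomial time when the items form a fixed number of groups, each with its own common order.

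## 1 Introduction

Csirik, Frenk, Labbé and Zhang [3] proved that the greedy min-knapsack heuristic $GR$ of Gens and Levner [5] has a worst-case bound of 2. By forcing one item into the solution they obtained a heuristic $IGR$ with bound 3/2, and they suggested forcing more items in the manner of Sahni [12]. With a single cost vector there is no limit to such improvements, since a fully polynomial approximation scheme exists.

Their proof of the bound 2, however, gives more than they state. It compares a feasible solution with a greedy candidate that depends on the costs only through the order of the ratios cost/size. The same candidate therefore works for all cost vectors with that order. Their proof of the bound 3/2 branches on the value of a cost and loses this property. We ask how far the stronger form of the bound 2 can be improved.

The problem is the following. A list $L$ consists of positive integer sizes $a_1,\dots,a_n$, a positive integer demand $M\le\sum_j a_j$, and nonnegative integer cost vectors $c^1,\dots,c^K$, called *scenarios*. We want to

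$$
\begin{array}{rl}
\text{minimize} & \max_{1\le s\le K}\ \sum_{j=1}^n c^s_jx_j\\
\text{s.t.} & \sum_{j=1}^n a_jx_j\ge M,\\
& x_j\in\{0,1\},\quad j=1,\dots,n.
\end{array}
$$

A nonnegative vector $c$ is *sorted* if $c_1/a_1\le\dots\le c_n/a_n$. The list is *sorted* if all its scenarios are. This happens, for example, when the unit cost of an item is an unknown nondecreasing function of a known quantity such as its fuel consumption. The *spread* of $L$ is $\Delta=\lceil\max_j a_j/\min_j a_j\rceil$.

Min-max problems are a standard model of robust optimization [10]. For fixed $K$, rounding and dynamic programming give a fully polynomial approximation scheme; see [1] for schemes of this type. When $K$ is part of the input and the scenarios are arbitrary, Kasperski, Kurpisz and Zieliński [8] ruled out every constant bound unless P = NP, already for unit sizes. Doerr [4] obtained the bound $O(\log K/\log\log K)$ for that case. This hardness does not transfer to sorted lists, because a sorted list with unit sizes is solved by taking its first $M$ items. We know of no earlier inapproximability result for sorted lists.

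We first show that forcing $O(1+\log\Delta)$ items gives any fixed bound $\rho>1$ on sorted lists (Theorem 1). We then prove that both the greedy heuristic and this scheme are best possible, in the following sense. For every fixed $\rho\in(1,2)$, the bound $\rho$ cannot be achieved on sorted lists

- in polynomial time, unless P = NP (Theorem 2);
- in pseudo-polynomial time, unless FPT = W[1] (Theorem 3);
- with an exponent $o(\log\Delta)$ in the running time, under the randomized Gap-ETH, or under ETH if $\rho<4/3$ (Theorem 3).

These lower bounds apply to all algorithms, with $K$ part of the input. Finally, we give a polynomial heuristic with bound 2 for lists that split into a fixed number of sorted sublists (Theorem 4).

## 2 The Heuristics

Items are identified with their indices. For a set $X$ of items, write $a(X)=\sum_{j\in X}a_j$, $c(X)=\sum_{j\in X}c_j$ and

$$F(X)=\max_s c^s(X).$$

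We call $X$ a *cover* if $a(X)\ge M$. The following is the heuristic of [3, 5], with $F$ used in the last step.

**Algorithm $GR$**

*Step 1.* Start with $S=\emptyset$ and examine the items $j=1,\dots,n$ of the sorted list in turn.

(a) If $a(S)+a_j<M$, call $j$ *small* and add it to $S$.

(b) Otherwise call $j$ *big*, record the candidate $S\cup\{j\}$, and leave $S$ unchanged.

*Step 2.* Return a candidate that minimizes $F$.

**Algorithm $GR_k$**

*Step 1.* Consider every set $Z$ of at most $k$ items.

(a) If $Z$ is a cover, record it.

(b) Otherwise run Step 1 of $GR$ on the other items with demand $M-a(Z)$, and record the union of $Z$ with each candidate.

*Step 2.* Return a recorded set that minimizes $F$.

Thus $GR_0=GR$, and $IGR$ is the version of $GR_1$ that forces only big items. Algorithm $GR_k$ records at most $(n+1)^{k+1}$ candidates and uses $O(K(n+1)^{k+1})$ arithmetic operations.

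## 3 Results

We write $OPT(L)$ for the least value of $F$ on a cover, and $GR_k(L)$ for the value of the cover returned by $GR_k$. The first lemma and its proof are taken from [3]. Only the order of the quantifiers is made explicit.

**Lemma 1.** *Every cover $X$ contains a big item. If $t$ is the first one and $Y$ is the candidate that $GR$ records at $t$, then*

$$c(Y)\le c(X)+c_t\qquad\text{for every sorted vector } c.$$

**Proof.** The small items have total size less than $M$, so $t$ exists. Write $Y=S\cup\{t\}$, where $S$ is the set of small items before $t$. From $a(S)<M\le a(X)$ we get $a(S\setminus X)<a(X\setminus S)$. The items of $S\setminus X$ precede $t$, while no item of $X\setminus S$ does. Hence

$$c(S\setminus X)\le\frac{c_t}{a_t}\,a(S\setminus X)\le\frac{c_t}{a_t}\,a(X\setminus S)\le c(X\setminus S).$$

Adding $c(S\cap X)+c_t$ to both sides completes the proof. ∎

**Theorem 1.** *For every sorted list $L$ we have $GR(L)\le2\cdot OPT(L)$. If $0<\gamma<1$ and $\Delta(1-\gamma)^k\le\gamma$, then*

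$$GR_k(L)\le(1+\gamma)\cdot OPT(L).$$

*In particular, this holds for $k=\lceil\gamma^{-1}\ln(\Delta/\gamma)\rceil$.*

**Proof.** Let $X$ be an optimal cover. The first claim follows from Lemma 1, since $t\in X$.

For the second claim, note that the hypothesis implies $k\ge1$. Start with $Z=\emptyset$. As long as $|Z|\le k$ and $Z$ is not a cover, apply Lemma 1 to $X\setminus Z$ in the run of $GR$ belonging to $Z$, and add the resulting item $t$ to $Z$.

If we reach a cover $Z$ with $|Z|\le k$, then $Z\subseteq X$ is an optimal candidate. Otherwise we obtain $k+1$ distinct items of $X$. Each such item $t$ has a candidate $Y_t$ of $GR_k$ with

$$c^s(Y_t)\le c^s(X)+c^s_t\qquad\text{for all }s.\tag{1}$$

Name these items $j_0<\dots<j_k$ and put $W_i=a_{j_i}+\dots+a_{j_k}$. Suppose that $a_{j_i}>\gamma W_i$ for all $i<k$. Then $W_{i+1}<(1-\gamma)W_i$ for all $i<k$, so

$$a_{j_k}=W_k<(1-\gamma)^kW_0<\frac{(1-\gamma)^k}{\gamma}\,a_{j_0}\le\frac{a_{j_0}}{\Delta}.$$

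This contradicts the definition of $\Delta$. Hence some $t=j_i$ satisfies $a_t\le\gamma W_i$. Since every scenario is sorted,

$$c^s_t\le\gamma\,\frac{c^s_t}{a_t}\,W_i\le\gamma\,c^s(X)\qquad\text{for all }s,$$

and (1) gives $F(Y_t)\le(1+\gamma)F(X)$. ∎

Inequality (1) also gives the bound 3/2 whenever $k\ge K$. Indeed, in each scenario at most one item accounts for more than half the cost of $X$, so one of the $k+1$ items never does. For $k=K=1$ this is the bound of [3] for $IGR$. We shall see that one more scenario brings the bound back to 2.

All our lower bounds use one family of sizes. Blocks of widely different magnitudes are familiar from subset-sum reductions [7], and penalizing a conflict by a scenario is a standard device for min-max problems [8, 9]. The difficulty here is that a sorted scenario cannot charge an item without charging all later items at the same rate or more. We make the later blocks so small that this extra charge is negligible.

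Fix integers $h,q,R\ge2$ and $0\le m\le h(q-1)$, and put

$$A_\ell=hqR^{\,h-\ell+1}\quad(\ell=1,\dots,h),\qquad M=\sum_{\ell=1}^hA_\ell+m,\qquad\delta=\frac1{R-1}.$$

*Block* $\ell$ consists of the items $(\ell,i)$ for $i=0,\dots,q-1$, and item $(\ell,i)$ has size $A_\ell+i$. The items are listed lexicographically. We have

$$R^{h-1}\le\Delta\le2R^{h-1}.\tag{2}$$

Let $\sigma_{\ell,i}$ be the cost vector that charges nothing for the items before $(\ell,i)$, and charges every other item its size divided by $A_\ell$. Every nonnegative combination of these vectors is sorted. We use such rational vectors as scenarios, with the understanding that all costs are finally multiplied by a common denominator.

For $y\in\{0,\dots,q-1\}^h$, let $X(y)=\{(\ell,y_\ell):1\le\ell\le h\}$. Let $[P]$ be 1 if the statement $P$ holds and 0 otherwise.

**Lemma 2.**

*(a) If a cover $X$ satisfies $\sigma_{\ell,0}(X)<2$ for all $\ell$, then $X=X(y)$ for some $y$.*

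*(b) The set $X(y)$ is a cover if and only if $\sum_\ell y_\ell\ge m$.*

*(c) For all $y$, $\ell$ and $i$,*

$$[y_\ell\ge i]\ \le\ \sigma_{\ell,i}(X(y))\ \le\ [y_\ell\ge i]+\delta.$$

**Proof.** (a) Each item of block $\ell$ costs at least 1 under $\sigma_{\ell,0}$, so $X$ has at most one item in each block. If it missed a block, its size would be at most $\sum_\ell A_\ell-A_h+h(q-1)<M$.

(b) The size of $X(y)$ is $\sum_\ell A_\ell+\sum_\ell y_\ell$.

(c) The items of $X(y)$ from position $(\ell,i)$ onwards have total size $[y_\ell\ge i]\,A_\ell$ plus a nonnegative remainder. The remainder is at most

$$\sum_{\ell'>\ell}A_{\ell'}+hq=hq\,(R^{h-\ell}+\dots+R+1)<\delta A_\ell.\qquad∎$$

As a first application, we show that $GR_k$ has no constant bound below 2 on sorted lists with $k+1$ scenarios. Let $k\ge1$, take $h=m=k+1$ and $q=2$, and use the scenarios $\sigma_{1,0},\dots,\sigma_{h,0}$. By Lemma 2, the cover $X=X(1,\dots,1)$ has value at most $1+\delta$, and every other cover has value at least 2.

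Suppose that $GR_k$ records $X$ in the run belonging to $Z$. Then $Z\subseteq X$, and some item $(\ell,1)$ is not in $Z$. The item $(\ell,0)$ is examined just before $(\ell,1)$ and is not in $X$, so it is big. The set recorded at $(\ell,0)$ is then a cover contained in $(X\setminus\{(\ell,1)\})\cup\{(\ell,0)\}$. This is impossible, because the latter set has size $M-1$. Therefore

$$\frac{GR_k(L)}{OPT(L)}\ge\frac2{1+\delta}=2-\frac2R.$$

In particular, two scenarios raise the bound of $IGR$ from 3/2 to 2.

For large $\Delta$, take $R=\lfloor(\Delta/2)^{1/k}\rfloor$ here and $\gamma=1-(2\Delta)^{-1/k}$ in Theorem 1. It follows that, for fixed $k\ge1$, the worst-case ratio of $GR_k$ on sorted lists of spread at most $\Delta$ is $2-\Theta(\Delta^{-1/k})$ as $\Delta\to\infty$.

We now turn to arbitrary algorithms.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ be fixed, or let $\varepsilon=2^{-n}$. Unless P = NP, no polynomial algorithm finds a cover of value at most $(2-\varepsilon)\cdot OPT(L)$ for every sorted list $L$.*

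**Proof.** It is NP-complete to decide whether a graph on the vertices $1,\dots,h$ has an independent set of size $m$ [7]. Use the items above with these $h$ and $m$, with $q=2$ and with $R=\lceil4/\varepsilon\rceil$. The scenarios are

$$\sigma_{v,0}\ \text{ for each vertex }v,\qquad\sigma_{u,1}+\sigma_{v,1}\ \text{ for each edge }uv.$$

This sorted list has $n=2h$ items and can be written down in polynomial time.

If $y$ is the indicator vector of an independent set of size $m$, then $X(y)$ is a cover of value at most $1+2\delta$ by Lemma 2. Conversely, a cover of value less than 2 equals $X(y)$ for some $y$ with $\sum_v y_v\ge m$. By Lemma 2(c), no edge $uv$ has $y_u=y_v=1$, so the graph has an independent set of size $m$.

Finally,

$$\frac2{1+2\delta}=2-\frac4{R+1}>2-\varepsilon.$$

An algorithm with bound $2-\varepsilon$ would thus return a cover of value less than 2 exactly when the independent set exists. ∎

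This reduction uses exponentially large sizes. If the sizes are polynomially bounded, Theorem 1 gives every fixed bound $\rho>1$ in quasi-polynomial time, so NP-hardness is not to be expected. To obtain a lower bound for that case, we use few blocks with many items in each.

For a fixed $d\ge2$, define the *$d$-conflict problem* as follows. We are given $p$ classes of elements and a symmetric conflict relation between elements of different classes. A *selection* picks one element from each class. We must distinguish two cases:

- **Yes:** some selection contains no conflict.
- **No:** every selection contains $d$ pairwise conflicting elements.

Duplicating an element within its class preserves both cases. We may therefore assume that class $v$ consists of elements $\langle v,i\rangle$, $i=0,\dots,q-1$, with $q\ge2$.

Below, ETH and Gap-ETH are the exponential time hypotheses for 3-SAT and for its gap version, the latter in the randomized form used in [11]. The letter $f$ denotes an arbitrary computable function. The next lemma restates three known theorems.

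**Lemma 3.**

*(a) For every $d\ge2$, the $d$-conflict problem has no $f(p)\,q^{O(1)}$-time algorithm unless FPT = W[1].*

*(b) For every $d\ge2$, it has no $f(p)\,q^{o(p)}$-time algorithm under Gap-ETH.*

*(c) For $d=2$, it has no $f(p)\,q^{o(p)}$-time algorithm under ETH.*

**Proof.** (a) Guruswami, Ren and Sandeep [6, Theorem 2] consider systems of binary constraints on $\kappa$ variables over an alphabet $\Sigma$. A system is *$r$-list satisfiable* if each variable can be given at most $r$ values so that every constraint is satisfied by some pair of given values. They prove that, for every fixed $r\ge1$, satisfiable systems cannot be distinguished from systems that are not $r$-list satisfiable in time $f(\kappa)|\Sigma|^{O(1)}$, unless FPT = W[1].

Take $r=d-1$. Replace constraints on the same two variables by their intersection. This preserves both cases and leaves $p\le\kappa^2$ constraints. We may assume that each allows some pair, since otherwise the system is unsatisfiable.

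Make one class for each constraint, whose elements are the allowed pairs. Two elements conflict if they give different values to a common variable. A satisfying assignment yields a selection without conflicts. A selection without $d$ pairwise conflicting elements gives each variable at most $d-1$ values, and so shows that the system is $r$-list satisfiable.

(b) A label cover instance is a bipartite graph with a set of labels for each vertex. Each edge carries a map from the labels of its left end to those of its right end. Suppose that there are $p$ left vertices and that all right vertices have degree $d$. A labelling of the left vertices then sends $d$ labels to each right vertex. Manurangsi [11, Theorem 9] proves under Gap-ETH that the following cases cannot be distinguished in time $f(p)\,|I|^{o(p)}$, where $|I|$ is the size of the instance:

- Under some labelling, each right vertex receives $d$ equal labels.
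- Under every labelling, more than half of the right vertices receive $d$ distinct labels.

Make one class for each left vertex, whose elements are its labels. Two elements conflict if they send different labels to a common neighbour. The two cases become Yes and No respectively.

(c) Under ETH, no $f(p)\,q^{o(p)}$-time algorithm decides whether a graph with $q$ vertices has a clique of size $p$ [2]. Take $p$ copies of the vertex set as classes, and let two elements conflict unless they are distinct adjacent vertices. ∎

**Lemma 4.** *Fix $d\ge2$ and $1<\rho<2d/(d+1)$. There are constants $R$ and $C$ with the following property. An instance of the $d$-conflict problem can be transformed in time $(qR^p)^C$ into a sorted list $L$, written in unary, with $R^{2p-1}\le\Delta\le R^{2p}$. Before the denominators are cleared,*

$$\rho\cdot OPT(L)<2\ \text{ in the Yes case},\qquad OPT(L)\ge2\ \text{ in the No case}.$$

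**Proof.** Choose $R$ so that $\rho\,(1+1/d+2\delta)<2$. Take $h=2p$ and $m=p(q-1)$. Class $v$ is represented by the two blocks $v$ and $v'=v+p$. The first holds the number of the selected element, and the second holds $q-1$ minus that number. In this standard way, two one-sided tests detect equality.

The scenarios are of three types:

1. $\sigma_{\ell,0}$, for every block $\ell$.
2. $\sigma_{v,i}+\sigma_{v',q-i}$, for $1\le v\le p$ and $1\le i\le q-1$.
3. For every $d$ pairwise conflicting elements $\langle v_1,i_1\rangle,\dots,\langle v_d,i_d\rangle$, the vector
$$\frac1d\sum_{\nu=1}^d\bigl(\sigma_{v_\nu,\,i_\nu}+\sigma_{v_\nu',\,q-1-i_\nu}\bigr).$$

There are $2pq$ items and at most $2p+pq+(pq)^d$ scenarios. After multiplication by $dA_1$, every cost is an integer of value at most $4dA_1$. The sizes and the demand are at most $3A_1$. Since $A_1=2pqR^{2p}$, the time bound follows. The bounds on $\Delta$ follow from (2).

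*Yes case.* Let the elements $\langle v,z_v\rangle$ form a selection without conflicts. Put $y_v=z_v$ and $y_{v'}=q-1-z_v$. Then $\sum_\ell y_\ell=m$, so $X(y)$ is a cover. We bound its costs by Lemma 2(c).

A scenario of type 1 charges at most $1+\delta$. A scenario of type 2 charges at most

$$[z_v\ge i]+[z_v\le i-1]+2\delta=1+2\delta.$$

A scenario of type 3 charges at most

$$\frac1d\sum_{\nu=1}^d\bigl([z_{v_\nu}\ge i_\nu]+[z_{v_\nu}\le i_\nu]\bigr)+2\delta=1+\frac1d\sum_{\nu=1}^d[z_{v_\nu}=i_\nu]+2\delta.$$

The selection contains at most one of the $d$ conflicting elements. Thus $OPT(L)\le1+1/d+2\delta$.

*No case.* Suppose that some cover has value less than 2. By Lemma 2 it equals $X(y)$ for some $y$ with

$$\sum_{v=1}^p(y_v+y_{v'})\ge p(q-1).\tag{3}$$

If $y_v+y_{v'}\ge q$ for some $v$, then $1\le y_v\le q-1$, and the scenario of type 2 with $i=y_v$ charges at least 2. Hence $y_v+y_{v'}\le q-1$ for all $v$, and (3) forces equality for all $v$.

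The selection of the elements $\langle v,y_v\rangle$ contains $d$ pairwise conflicting elements. In their scenario of type 3, each of the $2d$ vectors $\sigma$ charges $X(y)$ at least 1. The scenario therefore charges at least 2, a contradiction. ∎

**Theorem 3.** *Fix $\rho\in(1,2)$, and let $N$ be the length of the input with all numbers written in unary. Consider algorithms that find a cover of value at most $\rho\cdot OPT(L)$ for every sorted list $L$.*

*(a) Unless FPT = W[1], none runs in time $f(\Delta)\,N^{O(1)}$. In particular, none is pseudo-polynomial.*

*(b) Under Gap-ETH, none runs in time $f(\Delta)\,N^{o(\log\Delta)}$.*

*(c) If $\rho<4/3$, the conclusion of (b) holds under ETH.*

**Proof.** Choose $d$ with $\rho<2d/(d+1)$, taking $d=2$ in case (c). Apply the algorithm to the list of Lemma 4. The returned cover has value less than 2 in the Yes case and at least 2 in the No case, so we have solved the $d$-conflict problem.

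Here $\log\Delta=\Theta(p)$ and $N\le(qR^p)^C$. The two running times therefore become $f'(p)\,q^{O(1)}$ and $f'(p)\,q^{o(p)}$ for a computable function $f'$. Lemma 3 excludes them. ∎

Under Gap-ETH, Theorems 1 and 3 show that the exponent of $GR_k$ has the right order in $\Delta$ for every fixed bound between 1 and 2. At the bound 2, a single pass of $GR$ suffices.

It was observed in [3] that small sizes do not improve the bound of $GR$. For fixed $\varepsilon$ and $\rho$, Theorems 2 and 3 likewise remain true if all $a_j\le M/g$ for a fixed integer $g$. To see this, put $g-1$ items of size $M$ and cost 0 at the front of our lists, and raise the demand to $gM$. Old covers extend at no cost, new covers restrict to old ones, and the spread grows by a factor of at most 3.

Zero costs are not essential either. Replace each integer cost $c^s_j$ by $Qc^s_j+a_j$, where $Q=\lceil\sum_ja_j/\eta\rceil$. The list stays sorted, and the new value of each set, divided by $Q$, is within $\eta$ of its old value. A sufficiently small $\eta$ preserves the gaps.

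We finally weaken the assumption of a common order. A list has *width at most $w$* if its items can be partitioned into $w$ sorted sublists, called *chains*. Items in different chains may compare differently in different scenarios, as happens with $w$ fuels whose prices move independently. We assume that the chains are given. A smallest partition can also be found by bipartite matching, as in Dilworth's theorem.

**Algorithm $GW$**

Carry out Steps 1–3 for all possible choices.

*Step 1.* Choose an item $b$. Let $L'$ be the set of items $j$ with $F(\{j\})\le F(\{b\})$, and record $L'$.

*Step 2.* Choose $t\in L'$ and let $H=\{j\in L':a_j>a_t\}$. Let $C_1,\dots,C_w$ be the chains restricted to $L'\setminus(H\cup\{t\})$. Call an item of these chains *heavy* if its size exceeds $a_t/w$, and *light* otherwise.

*Step 3.* For each $i$, form a set $Y_i\subseteq C_i$ in one of two ways. Prefixes may be empty.

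(a) Take a prefix of $C_i$.

(b) Take the heavy items of a prefix of $C_i$, insert or delete at most $6w$ heavy items, and add a prefix of the sublist of light items of $C_i$.

Record $H\cup Y_1\cup\dots\cup Y_w$, both with and without $t$.

*Step 4.* Return a recorded cover that minimizes $F$.

Each chain offers at most $2(n+1)^{6w+2}$ choices in Step 3, so $GW$ records $(n+1)^{O(w^2)}$ sets.

**Theorem 4.** *For every list $L$ of width at most $w$,*

$$GW(L)\le2\cdot OPT(L).$$

*Consequently, unless P = NP, the best constant bound attainable in polynomial time on such lists is exactly 2 for every fixed $w\ge1$.*

**Proof.** Consider first a single sorted sublist, renumbered $1,2,\dots$, and a scenario $c$. Put $r_j=c_j/a_j$ and $r_0=0$. For a subset $U$, let $T_j(U)$ be the total size of its items with index at least $j$. Summation by parts gives

$$c(U)=\sum_j(r_j-r_{j-1})\,T_j(U),\tag{4}$$

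with nonnegative coefficients.

If $P$ is a prefix, then $T_j(P)=0$ for $j\notin P$. For $j\in P$, the prefix contains all items before $j$, so

$$T_j(P)\le T_j(U)+a(P)-a(U).\tag{5}$$

In particular, $a(P)\le a(U)$ implies $c(P)\le c(U)$.

Now let $X$ be an optimal cover, and let $b\in X$ maximize $F(\{b\})$. Then $X\subseteq L'$, and $F(\{j\})\le OPT(L)$ for all $j\in L'$. If $X=L'$, it is recorded in Step 1. Otherwise let $t$ be a largest item of $L'\setminus X$. Then $X$ is the disjoint union of $H$ and the sets $X_i=X\cap C_i$.

Let $P_i$ be the shortest prefix of $C_i$ with $a(P_i)\ge a(X_i)+a_t$, or all of $C_i$ if there is no such prefix. Since the sizes in $C_i$ are at most $a_t$,

$$a(P_i)<a(X_i)+2a_t.\tag{6}$$

For each chain, one of the following cases applies.

(a) $a(X_i\setminus P_i)\ge2a_t$. Take $Y_i=P_i$. As $P_i\ne C_i$, we have $a(Y_i)\ge a(X_i)+a_t$. Every $j\in P_i$ has $T_j(X_i)\ge2a_t$, so (5) and (6) give $T_j(Y_i)\le2T_j(X_i)$. By (4), $c(Y_i)\le2c(X_i)$ in every scenario.

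(b) $a(X_i\setminus P_i)<2a_t$. Then (6) gives $a(P_i\setminus X_i)<4a_t$. The sets $P_i$ and $X_i$ therefore differ in fewer than $6w$ heavy items. Let $Y_i$ consist of the heavy items of $X_i$ and the longest prefix of light items whose size does not exceed that of the light part of $X_i$. Step 3(b) produces this set. We have $a(Y_i)\ge a(X_i)-a_t/w$. Applying (4) and (5) to the sublist of light items gives $c(Y_i)\le c(X_i)$ in every scenario.

Put $Y=H\cup Y_1\cup\dots\cup Y_w$. The chains in case (b) lose a total size of at most $a_t$.

If some chain is in case (a), it makes up this loss. Then $Y$ is a cover with $F(Y)\le2F(X)$.

If all chains are in case (b), then $Y\cup\{t\}$ is a cover, and

$$F(Y\cup\{t\})\le F(X)+F(\{t\})\le2\cdot OPT(L).$$

The last assertion follows from Theorem 2, because sorted lists have width 1. ∎

Some restriction on the width is necessary. Every list has width at most $n$, and by [8] no polynomial algorithm has a constant bound on all lists unless P = NP.
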